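\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimax Error Bounds for Safe Task Space Synchronization with Time-Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot with unknown, linearly parametrized kinematics and dynamics is required to follow the current position of a human hand that is observed with a known constant delay $T$. The hand has speed at most $v$ and acceleration at most $a$, measurements are noise free, and the Jacobian is nonsingular on the working region. For each $b\ge a$, an adaptive controller is designed that needs no excitation and no gain condition. Its ultimate synchronization error is at most $aT^2/(2\kappa)$ if $aT\le\kappa v$ and at most $vT-\kappa v^2/(2a)$ otherwise, where $\kappa=(b-a)/(b+a)$. Its end-effector acceleration is ultimately at most $b$ whenever the hand acceleration is uniformly continuous. No deterministic causal controller with that acceleration limit, even one that knows the robot model, has a smaller bound valid for all workspace sizes. For a fixed workspace and $b>a$, the bound is exactly optimal under an explicit small-delay condition. Without an acceleration limit, the threshold for enforcing a Cartesian error constraint is determined for every delay and workspace.
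\end{abstract}

\section{Introduction}
A robot that moves together with a person sees the person's hand only after sensing and transmission have taken place. The clearance reserved around the hand must cover the resulting error. A designer therefore needs the value of the error bound, and needs to know whether a different controller could reduce it. Both questions are studied here for a robot whose model parameters are unknown.

Adaptive tracking with unknown dynamics goes back to \cite{SL}. Uncertain kinematics are treated in \cite{CLS,Wang}, with the estimated Jacobian assumed nonsingular. Barrier Lyapunov functions (BLFs) enforce output constraints \cite{TGT}, and have recently been combined with adaptive uncertainty estimation for robots \cite{Gupta}. These works take the reference to be available at the current time. For delayed references, first-order extrapolation and velocity feedforward are used in teleoperation \cite{Luna,Xiong}. The closest work is that of Bhattacharya, Guthikonda and Dani \cite{BGD}, whose problem is adopted here. Their Theorem 1 states that the synchronization error is semi-globally uniformly ultimately bounded and remains in a safe set. It relies on finite excitation, gain conditions and a bounded inverse of the estimated Jacobian. Its ultimate bound involves the unknown dynamic parameters and is not evaluated. Worst-case tracking errors for known models are computed from pursuit games in \cite{Chen,Bohn}, without observation delay, and delayed-information games with a terminal miss distance are studied in \cite{MO}. Optimal prediction without a limit on the follower belongs to optimal recovery \cite{MR}. The trade-off between the accuracy and the norm of a \emph{linear} operator is Stechkin's problem \cite{St}. To the best of the author's knowledge, the minimax error of an acceleration-limited follower has not been determined when the target is delayed and limited in both speed and acceleration.

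The contribution of this paper is to replace the unspecified bound of \cite{BGD} by the minimax one. Theorem~\ref{th:upper} attains an explicit bound $E_b$ for every delay and every initial velocity, without the three requirements listed above. Theorem~\ref{th:lower}, the main new step, is a converse for all deterministic causal controllers whose acceleration is ultimately at most $b\ge a$. It matches $E_b$ exactly for short delays when $b>a$. For arbitrary delays it matches $E_b$ up to an explicit factor that tends to one as the workspace grows. Theorem~\ref{th:free} removes the acceleration limit and decides, apart from a boundary case, when the safety objective of \cite{BGD} can be met. The two-point form of the predictor is classical. The torque law combines \cite{SL} and \cite{TGT}, and the identifier adapts the event-triggered scheme of \cite{KKK} to the integral data used in \cite{BGD}, with a hysteresis rule in the spirit of \cite{MMG}.

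\section{Kinematic and Dynamic Model}
\subsection{Joint Space Robot Dynamics}
The joint vector $\theta\in\mathbb R^n$ obeys
\begin{equation}
M(\theta)\ddot\theta+C(\theta,\dot\theta)\dot\theta+f(\dot\theta)+G(\theta)=\tau, \label{eq:EL}
\end{equation}
where the inertia $M$ is $C^1$, and the Coriolis, friction and gravity terms $C,f,G$ are locally Lipschitz.

\textbf{Property 1}: $M$ is symmetric and positive definite.

\textbf{Property 2}: $\dot M-2C$ is skew-symmetric.

\textbf{Property 3}: There are a known, locally Lipschitz regressor $W_y$ and an unknown $\zeta_y\in\mathbb R^{m_2}$ such that $M\xi_2+C\xi_1+f+G=W_y(\theta,\dot\theta,\xi_1,\xi_2)\zeta_y$ for all $\xi_1,\xi_2\in\mathbb R^n$.

The end-effector position is $p\in\mathbb R^n$, the hand position is $p_h:\mathbb R\to\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{as:meas}
The signals $\theta,\dot\theta,p$ are measured exactly. At time $t$, the hand trajectory and its first two derivatives are available up to time $t-T$, where $T>0$ is known.
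\end{assumption}

\begin{assumption}\label{as:human}
The trajectory $p_h$ belongs to the class $\mathcal H$ of $C^2$ curves with $|p_{h_i}|\le k_{h_i}$ for $i=1,\dots,n$, $\|\dot p_h\|\le v$ and $\|\ddot p_h\|\le a$. The constants $k_{h_i},v,a$ are positive and known.
\end{assumption}

\subsection{Forward Kinematics and Velocity Jacobian}
Let $p=h_p(\theta)$, so that $\dot p=J_p(\theta)\dot\theta$.

\textbf{Property 4}: $J_p(\theta)=J(\theta,\zeta_j)$ for an unknown $\zeta_j\in\mathbb R^{m_1}$, where the known matrix $J(\theta,\zeta)$ is $C^2$ in $\theta$ and linear in $\zeta$. The regressor $W_j$ is defined by $W_j(\theta,\dot\theta)\zeta=J(\theta,\zeta)\dot\theta$.

\begin{assumption}\label{as:jac}
There is a box $\mathcal B=\{p:|p_i|\le R_i\}$ containing $p(0)$ such that the connected component $\Theta$ of $h_p^{-1}(\mathcal B)$ containing $\theta(0)$ is compact, and $J_p$ is nonsingular on $\Theta$.
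\end{assumption}

\begin{remark}\label{rem:had}
In \cite{BGD}, $J_p^{-1}$ is assumed bounded. If that bound holds on $\mathbb R^n$, then $h_p$ is a diffeomorphism by Hadamard's global inverse theorem, and Assumption~\ref{as:jac} holds for arbitrarily large $R_i$. The conditions on $R_i$ below are then no restriction.
\end{remark}

\section{Minimax Synchronization with Time-Delayed Information}
\subsection{Open Loop Error System}
The synchronization error at the current time is
\begin{equation}
e_p(t)=p_h(t)-p(t).
\end{equation}
Given robot limits $k_{r_i}>k_{h_i}$, let $k_{m_i}=k_{r_i}-k_{h_i}$ and $\mathcal Z=\{e:|e_i|<k_{m_i}\ \forall i\}$. Then $e_p\in\mathcal Z$ implies $|p_i|<k_{r_i}$.

\paragraph*{Minimax Synchronization Objective}
Keep $e_p(t)\in\mathcal Z$ for all $t\ge0$, and minimize the worst-case value of $\limsup_{t\to\infty}\|e_p\|$ subject to $\limsup_{t\to\infty}\|\ddot p\|\le b$, for a given $b\ge a$. The acceleration limit is asymptotic because the initial acceleration depends on the unknown parameters.

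\subsection{Prediction of the Human Trajectory}
With the convention $T/0=\infty$, define
\begin{gather}
\mu=\frac{b-a}{2a},\qquad \kappa=\frac{\mu}{1+\mu}=\frac{b-a}{b+a},\nonumber\\
L=\min\Big\{\frac T\mu,\ \frac{v}{a(1+\mu)}\Big\},\qquad \ell=aL,\label{eq:L}\\
E_b=\begin{cases}\dfrac{aT^2}{2\kappa},& aT\le\kappa v,\\[7pt]
vT-\dfrac{\kappa v^2}{2a},& aT>\kappa v.\end{cases}\label{eq:E}
\end{gather}
The hand position is predicted by
\begin{equation}
q(t)=(1+\mu)\,p_h(t-T)-\mu\,p_h(t-T-L). \label{eq:q}
\end{equation}
Appendix~\ref{app:pred} shows that
\begin{equation}
\|p_h(t)-q(t)\|\le E_b,\qquad \|\ddot q(t)\|\le b. \label{eq:qb}
\end{equation}
For $\lambda>0$, the prediction is joined to the initial position by
\begin{equation}
p_d(t)=e^{-\lambda t}p(0)+(1-e^{-\lambda t})q(t). \label{eq:pd}
\end{equation}

\subsection{Adaptive Synchronization Control}
The controller operates in stages $[t_k,t_{k+1})$ with $t_0=0$. For a tolerance $\delta>0$, let
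\[
d_k=\delta(1-2^{-k-1}),\qquad \delta_k=\delta\,2^{-k-2},
\]
so that $d_k+\delta_k=d_{k+1}<\delta$. Let $\mathcal Y(t)=\int_0^tW_j(\theta,\dot\theta)\,ds$. Then $p(t)-p(0)=\mathcal Y(t)\zeta_j$.

At time $t_k$, the kinematic estimate $\hat\zeta_k$ is selected, by any fixed rule, among the minimizers in
\begin{align}
\nu_k=\min_\zeta\ &\Big(\|\zeta\|+\max_{0\le l\le k}\|J(\theta(t_l),\zeta)^{-1}\|\Big)\label{eq:id}\\
\text{subject to }\ &\mathcal Y(t_l)\zeta=p(t_l)-p(0),\quad 0\le l\le k,\nonumber
\end{align}
where a singular matrix has infinite cost. During stage $k$, set
\[
\hat J=J(\theta,\hat\zeta_k),\qquad \hat p=p(0)+\mathcal Y\hat\zeta_k .
\]
Thus $\hat p(t_k)=p(t_k)$ and $\dot{\hat p}=\hat J\dot\theta$. The stage ends at the first time $t_{k+1}>t_k$, if there is one, at which
\begin{equation}
\|p-\hat p\|=\delta_ke^{-t}\quad\text{or}\quad\|\hat J^{-1}\|=2\nu_k. \label{eq:trig}
\end{equation}
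Both left sides are strictly smaller than the right sides at $t_k$. Define the auxiliary signals
\begin{gather*}
\hat e=p_d-\hat p,\qquad \phi=(d_k^2-\|\hat e\|^2)^{-1},\\
\omega=\hat J^{-1}(\dot p_d+k_1\hat e),\qquad \eta=\omega-\dot\theta .
\end{gather*}
Within a stage,
\[
\dot\omega=\hat J^{-1}\big(\ddot p_d+k_1(\dot p_d-\hat J\dot\theta)-\dot{\hat J}\omega\big),
\]
which involves neither $\dot p$ nor $\ddot\theta$. With $W_y=W_y(\theta,\dot\theta,\omega,\dot\omega)$, the torque and the dynamic update law are
\begin{equation}
\tau=W_y\hat\zeta_y+k_2\eta+\phi\hat J^T\hat e,\qquad
\dot{\hat\zeta}_y=\Gamma W_y^T\eta, \label{eq:tau}
\end{equation}
where $k_1,k_2>0$ and $\Gamma=\Gamma^T\succ0$.

\subsection{Closed-loop Error Dynamics}
Let $\tilde\zeta_y=\zeta_y-\hat\zeta_y$. Substitution of \eqref{eq:tau} into \eqref{eq:EL} gives, within each stage,
\begin{align}
\dot{\hat e}&=-k_1\hat e+\hat J\eta,\nonumber\\
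M\dot\eta&=-C\eta-k_2\eta-\phi\hat J^T\hat e+W_y\tilde\zeta_y,\label{eq:cl}\\
\dot{\tilde\zeta}_y&=-\Gamma W_y^T\eta.\nonumber
\end{align}
The delay enters only through $p_d$, so no Lyapunov--Krasovskii functional is required.

\subsection{Stability Analysis}
\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:meas}--\ref{as:jac} hold, with $b\ge a$ and $R_i\ge\max\{|p_i(0)|,k_{h_i}+E_b\}+\delta$ for all $i$. For arbitrary $\lambda,k_1,k_2,\Gamma$ as above and arbitrary $\dot\theta(0),\hat\zeta_y(0)$, the controller \eqref{eq:q}--\eqref{eq:tau} has finitely many stages. The solution exists on $[0,\infty)$, and $\theta,\dot\theta,\tau$ and the parameter estimates are bounded. With $\varepsilon_0=\delta+v/\lambda$,
\begin{gather}
\|e_p(t)-e^{-\lambda t}e_p(0)\|<(1-e^{-\lambda t})E_b+\varepsilon_0,\label{eq:trans}\\
\limsup_{t\to\infty}\|e_p(t)\|\le E_b.\label{eq:ult}
\end{gather}
In particular, $e_p(t)\in\mathcal Z$ for all $t\ge0$ if $\max\{|e_{p_i}(0)|,E_b\}+\varepsilon_0\le k_{m_i}$ for all $i$. If $\ddot p_h$ is uniformly continuous, then also $\limsup_{t\to\infty}\|\ddot p(t)\|\le b$.
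\end{theorem}

\begin{proof}
By \eqref{eq:qb} and \eqref{eq:pd}, $p_d$ is $C^2$, it is bounded together with its first two derivatives, $p_d(0)=p(0)$, and the ball of radius $\delta$ about $p_d(t)$ lies in $\mathcal B$. Steps 1 and 2 use only these facts about $p_d$.

\emph{Step 1: a single stage.} Suppose that $\theta\in\Theta$ on $[0,t_k]$ and $\|p_d(t_k)-p(t_k)\|<d_k$, as is the case for $k=0$. The minimum in \eqref{eq:id} is attained by Appendix~\ref{app:id}. During the stage, the closed loop is a differential equation that is continuous in time and locally Lipschitz in the state. Consider the BLF
\[
V=\tfrac12\log(d_k^2\phi)+\tfrac12\eta^TM\eta+\tfrac12\tilde\zeta_y^T\Gamma^{-1}\tilde\zeta_y ,
\]
which is finite at $t_k$ because $\hat p(t_k)=p(t_k)$. Property 2 and \eqref{eq:cl} yield
\begin{equation}
\dot V=-k_1\phi\|\hat e\|^2-k_2\|\eta\|^2\le0. \label{eq:Vd}
\end{equation}
Hence $\phi$ and $\hat\zeta_y$ are bounded and $\|\hat e\|<d_k$. Together with \eqref{eq:trig}, this gives
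\begin{equation}
\|p_d-p\|<d_k+\delta_k=d_{k+1}<\delta. \label{eq:tube}
\end{equation}
Thus $p\in\mathcal B$, and $\theta$ remains in the compact set $\Theta$, where $M$ is uniformly positive definite. It follows that $\eta$ is bounded. Since $\|\hat J^{-1}\|\le2\nu_k$, the signals $\omega,\dot\theta,\dot\omega,W_y,\tau$ are bounded in turn. The solution therefore continues either forever or until \eqref{eq:trig} occurs. In the latter case \eqref{eq:tube} holds at $t_{k+1}$ and supplies the hypothesis for stage $k+1$.

\emph{Step 2: the last stage.} By Appendix~\ref{app:id}, there are finitely many stages. The last one is unbounded in time, so the existence and boundedness claims follow, and \eqref{eq:tube} gives $\|p_d-p\|<\delta$ on $[0,\infty)$. In the last stage, $\hat e$ is square integrable by \eqref{eq:Vd} and has a bounded derivative, so $\hat e\to0$. Since $\|p-\hat p\|\le\delta e^{-t}$, it follows that $p-p_d\to0$.

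\emph{Step 3: the current-time error.} With $\chi=e^{-\lambda t}$, \eqref{eq:pd} gives
\begin{align}
e_p-\chi e_p(0)={}&(1-\chi)(p_h-q)\nonumber\\
&+\chi\,(p_h(t)-p_h(0))+(p_d-p). \label{eq:split}
\end{align}
The second term has norm at most $vte^{-\lambda t}\le v/\lambda$ and tends to zero. Now \eqref{eq:qb} and Step 2 prove \eqref{eq:trans} and \eqref{eq:ult}. Each component of \eqref{eq:trans} gives $|e_{p_i}(t)|<\max\{|e_{p_i}(0)|,E_b\}+\varepsilon_0$, which is the safety claim.

\emph{Step 4: the acceleration.} If $\ddot p_h$ is uniformly continuous, so is $\ddot p_d$. In the last stage, $\ddot p=J_p\ddot\theta+\dot J_p\dot\theta$ is a continuous function of $(\theta,\dot\theta,\hat e,\hat\zeta_y,\dot p_d,\ddot p_d)$. These signals are uniformly continuous in time, and they range over a compact set on which $\phi$ and $\hat J^{-1}$ are finite. Hence $\ddot p-\ddot p_d$ is bounded and uniformly continuous. Barbalat's lemma, applied twice to $p-p_d\to0$, gives $\ddot p-\ddot p_d\to0$. Finally, $\ddot p_d-\ddot q\to0$ and $\|\ddot q\|\le b$.
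\end{proof}

\subsection{Optimality Analysis}
Let $\mathcal H^\infty\subset\mathcal H$ consist of the smooth trajectories whose derivatives of every order are bounded. A \emph{follower} is a map that assigns to each $p_h\in\mathcal H^\infty$ a curve $p$ on $[0,\infty)$, with $\dot p$ locally absolutely continuous, such that $p|_{[0,t]}$ depends only on $p_h|_{(-\infty,t-T]}$. For a fixed robot and initial state, every deterministic causal controller with global solutions defines a follower, whatever it knows about the model.

A follower is \emph{$b$-limited} if $\limsup_{t\to\infty}\|\ddot p\|\le b$ for each $p_h\in\mathcal H^\infty$, where null sets of times are ignored. The controller of Theorem~\ref{th:upper} is $b$-limited. The worst-case ultimate error of a follower in coordinate $i$ is
\[
A_i=\sup_{p_h\in\mathcal H^\infty}\ \limsup_{t\to\infty}|e_{p_i}(t)| .
\]

\begin{theorem}\label{th:lower}
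Let $b\ge a$. The following hold for every $b$-limited follower and every coordinate $i$.

(a) If $N\ge1$ is an integer and $k_{h_i}\ge vT+(v^2+N\ell^2)/a$, then
\[
A_i\ge\frac{2N}{2N+1}E_b .
\]

(b) If $b>a$ and
\begin{equation}
aT\,\frac{b+3a}{b-a}\le\min\Big\{v,\sqrt{ak_{h_i}/3}\Big\}, \label{eq:short}
\end{equation}
then $A_i\ge E_b$.

Consequently, the bound \eqref{eq:ult} is exactly minimax if \eqref{eq:short} holds for some $i$. For every delay, it is the least bound valid for all workspace sizes.
\end{theorem}

\begin{proof}
The proof uses three hand maneuvers along axis $i$. One bounds the robot's lead from below, and the other two show that a lead cannot be both kept and reversed in time.

\emph{Step 1: reduction to uniform bounds.} Assume $A_i<\infty$. Let $\mathcal H_i$ be the set of scalar $C^1$ functions $g$ on $\mathbb R$ with Lipschitz derivative such that $|g|\le k_{h_i}$, $|\dot g|\le v$ and $|\ddot g|\le a$ almost everywhere. Fix $\epsilon>0$ and put $\hat E=A_i+(v+1)\epsilon$.

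Appendix~\ref{app:unif} provides a time $t_*\ge0$, a function $g_*\in\mathcal H_i$ that vanishes on $[t_*,\infty)$, and a response $X=X[g]$ with the following properties. The curve $X$ is $C^1$ on $[-T,\infty)$ with locally absolutely continuous derivative, and its values up to time $t$ depend only on $g|_{(-\infty,t]}$. For every compactly supported $g\in\mathcal H_i$ that equals $g_*$ up to $t_*$,
\begin{equation}
|g(t+T)-X(t)|\le\hat E,\quad |\ddot X(t)|\le b+\epsilon\quad(t\ge t_*), \label{eq:unif}
\end{equation}
the second inequality holding almost everywhere.

The hypotheses of (a) and (b) persist when $b$ is increased, and $E_b$ is continuous in $b\ge a$. It therefore suffices to rename $b+\epsilon$ as $b$, prove the stated bounds for $\hat E$, and then let $\epsilon\to0$. From here on $b>a$ and $|\ddot X|\le b$. Put $\Delta=E_b-\hat E$. If $\Delta\le0$ there is nothing to prove, so let $\Delta>0$.

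\emph{Step 2: three maneuvers.} A \emph{node} consists of a sign $\sigma=\pm1$ and the restriction to $(-\infty,t]$, with $t\ge t_*$, of a function $g$ for which \eqref{eq:unif} is asserted. A node determines $X(t)$, and also $\dot X(t)$, which is a left derivative. With $\Lambda=\ell^2/a$ and $Q=(b-a)L^2/2=\mu aL^2$, assign to a node the numbers
\begin{gather*}
s=\frac{\sigma\dot g(t)}{\ell},\qquad c=\frac{\sigma g(t)}{\Lambda}-\frac{s^2}2,\\
y=\sigma\big(X(t)-g(t)\big)-Q\big(s-\tfrac12\big).
\end{gather*}
The following continuations are used. Their admissibility is checked in Steps 3 and 4.

A \emph{test} applies $\sigma\ddot g=a$ for $T$ seconds, coasting once $\sigma\dot g=v$. It then brakes at rate $a$ and returns slowly to rest at the origin. In the first $T$ seconds, $\sigma g$ increases by $U(\ell s)$, where
\begin{equation}
U(w)=\int_0^T\min\{w+a\xi,\,v\}\,d\xi. \label{eq:U}
\end{equation}
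Hence \eqref{eq:unif} gives $\sigma(X(t)-g(t))\ge U(\ell s)-\hat E$. Appendix~\ref{app:pred} shows that $E_b=U(\ell)-Q/2$, so
\begin{equation}
y\ge\Delta+U(\ell s)-U(\ell)+Q(1-s). \label{eq:test}
\end{equation}

A \emph{push} applies $\sigma\ddot g=a$. It keeps $c$ constant and increases $s$ at rate $1/L$. Along a push, $y$ is a $C^1$ function of $s$, with
\[
y'=L\sigma(\dot X-\dot g)-Q .
\]

A \emph{reversal} applies $\sigma\ddot g=-a$ for $L$ seconds and then replaces $\sigma$ by $-\sigma$. It changes $\sigma g$ by $\Lambda(s-\frac12)$, so the new node has
\begin{equation}
s^+=1-s,\qquad c^+=-c-s^2. \label{eq:map}
\end{equation}
If the motion turns during the reversal, it does so at $|g|=\Lambda|c^+|$.

Consider a reversal that branches from a point of a push. The two continuations share $X$ and $\dot X$ at that point, and during the reversal $\sigma(\ddot X-\ddot g)\ge-(b-a)$. With the old sign $\sigma$, the quantity $\sigma(X-g)$ therefore increases by at least $L\sigma(\dot X-\dot g)-Q=y'$. It starts at $y+Q(s-\frac12)$ and ends at $-y^+-Q(s^+-\frac12)=-y^++Q(s-\frac12)$. Thus
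\begin{equation}
y+y'\le-y^+ . \label{eq:key}
\end{equation}

\emph{Step 3: proof of (a).} Only nodes with $0\le s\le1$ and $|c|\le N$ are used. At these nodes, and along pushes and reversals joining them, $|\dot g|\le\ell\le v$ and $|g|\le(N+\frac12)\Lambda$. A test moves at most a further $vT+v^2/(2a)$ before it stops. The hypothesis on $k_{h_i}$ thus makes all the maneuvers admissible.

Let $\beta=T\ell-Q$. It is claimed that, for $j=0,\dots,N$, every node with $0\le s\le1$ and $|c|\le N-j$ satisfies
\begin{equation}
y\ge\Delta+(2j\Delta-\beta)(1-s). \label{eq:ind}
\end{equation}
For $j=0$ this follows from \eqref{eq:test}, because $U$ is $T$-Lipschitz. Assume it for some $j<N$ and write $\gamma=2j\Delta-\beta$. Take a node with $s=s_0\in[0,1]$ and $|c|\le N-j-1$, and push until $s=1$.

By \eqref{eq:map}, a reversal at any $s\in[s_0,1]$ leads to a node with $s^+\in[0,1]$ and $|c^+|\le N-j$. Hence $y^+\ge\Delta+\gamma s$. By \eqref{eq:key}, the function $\Psi=y-\Delta-(\gamma+2\Delta)(1-s)$ satisfies
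\[
\Psi+\Psi'=y+y'-\Delta+(\gamma+2\Delta)s\le-2\Delta(1-s)\le0 .
\]
So $e^s\Psi$ is nonincreasing. Since $\Psi(1)\ge0$ by \eqref{eq:test}, it follows that $\Psi(s_0)\ge0$. This is \eqref{eq:ind} for $j+1$.

The restriction of $g_*$ to $(-\infty,t_*]$ has $s=c=0$ for both signs $\sigma$, and its two values of $y$ add up to $Q$. Adding \eqref{eq:ind} with $j=N$ for the two signs gives
\[
(2N+1)\Delta\le\frac Q2+\beta=T\ell-\frac Q2\le U(\ell)-\frac Q2=E_b .
\]
Therefore $\hat E=E_b-\Delta\ge2NE_b/(2N+1)$.

\emph{Step 4: proof of (b).} Condition \eqref{eq:short} implies $aT\le\kappa v$. Hence $\mu L=T$ and $Q=T\ell$, and the left side of \eqref{eq:short} equals $\bar u=2\ell+aT$.

Let $\mathcal S$ be the set of nodes with $s\in[-1,0]$ and $c\in[-2,-1]$. The nodes used below are those reached from $\mathcal S$ by a push up to some $s\le2$, followed by at most one reversal. They have $s\in[-1,2]$ and $c\in[-3,2]$. Along these maneuvers, $|\dot g|\le2\ell$ and $|g|\le4\Lambda\le\bar u^2/a$. A subsequent test has speed at most $\bar u\le v$ and moves at most $\bar uT+\bar u^2/(2a)\le3\bar u^2/(2a)$. Since $3\bar u^2/a\le k_{h_i}$, all the maneuvers are admissible.

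For $s\in[-1,2]$ one has $U(\ell s)-U(\ell)=Q(s-1)$, so \eqref{eq:test} gives $y\ge\Delta$ at all these nodes. The set $\mathcal S$ is nonempty, because $g$ can be brought to rest at $\sigma g=-\Lambda$. Therefore $m=\inf_{\mathcal S}y$ is finite and positive.

Take a node of $\mathcal S$ with $s=s_0$, and push until $s=2$. By \eqref{eq:key}, $y+y'\le0$ throughout. The interval
\[
I=\big[\sqrt{1-c},\ \sqrt{2-c}\,\big]\subset[\sqrt2,2]
\]
has length at least $2-\sqrt3$. By \eqref{eq:map}, a reversal at $s\in I$ leads back to $\mathcal S$, so $y+y'\le-m$ on $I$. Integrating $(e^sy)'$ from $s_0$ to $2$ and using $y(2)>0$ yields
\[
e^{s_0}y(s_0)\ge m\,e^{\sqrt2}(2-\sqrt3)>1.1\,m .
\]
Since $s_0\le0$, every node of $\mathcal S$ has $y>1.1\,m$. This contradicts the definition of $m$, so $\Delta\le0$.

The final assertions follow from Theorem~\ref{th:upper}, the inequality $|e_{p_i}|\le\|e_p\|$, and the limit $N\to\infty$ in (a).
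\end{proof}

\begin{remark}
For $b=a$, \eqref{eq:q} is the delayed trajectory itself and $E_a=vT$. Copying the delayed motion is thus minimax, over all workspace sizes, for a robot no more agile than the hand. Any fixed surplus $b>a$ reduces the error from order $T$ to order $T^2$ as $T\to0$.
\end{remark}

The remaining result concerns robots without an acceleration limit, as in \cite{BGD}. It combines Theorem~\ref{th:upper} with the classical midpoint argument of optimal recovery \cite{MR}. Let $v_i=\min\{v,\sqrt{ak_{h_i}}\}$ and $T_i=k_{h_i}/v_i+v_i/a$, and define
\[
\rho_i(t)=\int_0^t\min\{a\xi,\ v_i,\ a\max(T_i-\xi,0)\}\,d\xi,\quad r_i=\rho_i(T).
\]
The curve $\rho_i$ is the fastest rest-to-rest motion from $0$ to $k_{h_i}$.

\begin{theorem}\label{th:free}
Every follower has $A_i\ge r_i$ for all $i$. Conversely, let Assumptions \ref{as:meas}--\ref{as:jac} hold with $R_i\ge\max\{|p_i(0)|,k_{h_i}\}+\delta$, and let $\epsilon>0$. There is a causal predictor $q$ for which \eqref{eq:pd}--\eqref{eq:tau} give bounded $\theta,\dot\theta,\tau$ and, for all $i$,
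\begin{gather*}
|e_{p_i}(t)|<\max\{|e_{p_i}(0)|,\,r_i+v\epsilon\}+\varepsilon_0\quad(t\ge0),\\
\limsup_{t\to\infty}|e_{p_i}(t)|\le r_i+v\epsilon .
\end{gather*}
Hence, if $R_i\ge k_{r_i}$ and $k_{m_i}>r_i$ for all $i$, the constraint $e_p\in\mathcal Z$ can be enforced from any compact set of initial errors in $\mathcal Z$. If $k_{m_i}<r_i$ for some $i$, no follower enforces it on all of $\mathcal H^\infty$, even after a transient.
\end{theorem}

\begin{proof}
Assume $A_i<\infty$ and apply Appendix~\ref{app:unif} with the acceleration bound omitted. Continue $g_*$ after $t_*$ by $\pm\rho_i(t-t_*)$, and later return to rest at the origin. The two continuations have the same $X(t_*)$ and take the values $\pm r_i$ at $t_*+T$. Thus $\hat E\ge r_i$, and $\epsilon\to0$ gives $A_i\ge r_i$.

For the converse, let $g\in\mathcal H_i$ vanish on $(-\infty,0]$. Since $g$ cannot pass $k_{h_i}$ and cannot brake faster than $a$,
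\[
\dot g\le\min\Big\{at,\ v,\ \sqrt{2a(k_{h_i}-g)}\Big\}\qquad(t\ge0).
\]
The function $\rho_i$ satisfies this with equality, and the right side is nonincreasing in $g$. So $g-\rho_i$ cannot increase while it is positive. By symmetry, $|g(T)|\le r_i$.

Let $g_i^+(t)$ and $g_i^-(t)$ be the supremum and the infimum of $g(t)$ over all $g\in\mathcal H_i$ that equal $p_{h_i}$ up to time $t-T$. Half the difference of two such functions lies in $\mathcal H_i$ and vanishes up to $t-T$. Hence $g_i^+-g_i^-\le2r_i$, and the midpoint $\bar g_i=(g_i^++g_i^-)/2$ is within $r_i$ of $p_{h_i}$. The competing family shrinks as $t$ increases, so $g_i^+(t)-vt$ and $g_i^-(t)+vt$ are monotone. In particular, $\bar g_i$ is measurable.

Let $q_i=\psi_\epsilon*\bar g_i$, where $\psi_\epsilon$ is a smooth probability density supported in $[0,\epsilon]$. This predictor is causal, has bounded derivatives, and satisfies $|q_i|\le k_{h_i}$ and $|q_i-p_{h_i}|\le r_i+v\epsilon$. Steps 1 and 2 in the proof of Theorem~\ref{th:upper} apply unchanged, and the components of \eqref{eq:split} give both bounds. The constraint is enforced by taking $\epsilon$, $\delta$ and $1/\lambda$ small.
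\end{proof}

\section{Numerical Example}
The bounds are evaluated in closed form for the hand motion used in \cite{BGD}; no simulation is reported. The hand travels on a circle of radius $0.2$~m at $0.5$~rad/s, with $T=0.45$~s and $(k_{h_1},k_{h_2})=(0.75,0.45)$~m. Take $v=0.1$~m/s and $a=0.05$~m/s$^2$, and consider any robot that meets the hypotheses of Theorem~\ref{th:upper}.

A controller that converges to the delayed trajectory, as reported in the simulation of \cite{BGD}, leaves a current-time error of $0.4\sin(0.1125)$~m, or $44.9$~mm. For $b=3a$, \eqref{eq:q} becomes $q(t)=2p_h(t-T)-p_h(t-2T)$, and $E_b=10.125$~mm. The limiting error on this circle is $0.8\sin^2(0.1125)$~m, or $10.08$~mm. The left side of \eqref{eq:short} is $0.0675$, and the right side is $0.1$ for $i=1$. Therefore no $3a$-limited follower guarantees less than $10.125$~mm on $\mathcal H^\infty$. Without an acceleration limit, the threshold is $r_1=r_2=5.06$~mm in each coordinate.

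\section{Conclusion}
For a known constant delay and $b\ge a$, an explicit synchronization bound was attained by a robot with unknown kinematics and dynamics, without excitation. The bound is minimax among deterministic $b$-limited controllers when the workspace size is unrestricted, and also in a fixed workspace under \eqref{eq:short}. For other fixed workspaces with finite $b$, only the factor in Theorem~\ref{th:lower}(a) and the bound $r_i$ of Theorem~\ref{th:free} are established. The case $b<a$, measurement noise and prescribed torque limits are not treated. The identifier requires the nonconvex program \eqref{eq:id} to be solved finitely many times.

\appendices
\section{Development of the Bound on the Prediction Error}\label{app:pred}
From \eqref{eq:q}, $\|\ddot q\|\le(1+2\mu)a=b$. Let $u$ be a unit vector, $g=u^Tp_h$ and $w=\dot g(t-T)\in[-v,v]$. The speed and acceleration limits give
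\begin{gather*}
g(t)-g(t-T)\le U(w),\\
g(t-T)-g(t-T-L)\ge Lw-aL^2/2,
\end{gather*}
with $U$ defined in \eqref{eq:U}. Therefore
\begin{equation}
u^T(p_h(t)-q(t))\le U(w)-\mu Lw+\mu aL^2/2. \label{eq:conc}
\end{equation}
On $[-v,v]$, $U'(w)=\min\{T,(v-w)/a\}$, so $U$ is concave. By \eqref{eq:L}, $\mu L\le T$ and $\mu L\le(v-\ell)/a$, with equality in at least one of the two. Thus $U'(\ell)=\mu L$, and the right side of \eqref{eq:conc} is largest at $w=\ell$. Its value there is $U(\ell)-\mu aL^2/2$.

If $aT\le\kappa v$, then $\mu L=T$ and $U(\ell)=\ell T+aT^2/2$. The value is
\[
\frac{aT(T+L)}2=\frac{aT^2}{2\kappa}.
\]
Otherwise $v-\ell=a\mu L$ and $U(\ell)=vT-a\mu^2L^2/2$. The value is
\[
vT-\frac{a\mu(1+\mu)L^2}2=vT-\frac{\kappa v^2}{2a}.
\]
In both cases $U(\ell)-\mu aL^2/2=E_b$. Since $u$ is arbitrary, \eqref{eq:qb} follows.

\section{Development of the Finiteness of the Updates}\label{app:id}
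Let $\theta(t_l)\in\Theta$ for $l\le k$, as provided by Step 1 in the proof of Theorem~\ref{th:upper}. The true parameter is feasible in \eqref{eq:id}, with cost at most $\bar\nu=\|\zeta_j\|+\max_\Theta\|J_p^{-1}\|$. The feasible sublevel sets of the cost are compact, so the minimum is attained. Each stage adds a constraint and a term to the maximum, so $0<\nu_k\le\nu_{k+1}\le\bar\nu$. Also $\|\hat\zeta_k\|\le\bar\nu$.

If stage $k$ ends through the first condition of \eqref{eq:trig}, then $\hat\zeta_k$ satisfies the old linear constraints and violates the new one. The affine set defined by the constraints still contains $\zeta_j$, and its dimension drops. This can happen at most $m_1$ times.

Suppose that there are infinitely many stages, and let $\nu_\infty=\lim\nu_k$. For all large $k$, stage $k$ ends through the second condition and $\nu_k\ge3\nu_\infty/4$. Let $\sigma_{\min}$ denote the least singular value. For such $k$ and every $l>k$,
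\begin{align*}
\sigma_{\min}\big(J(\theta(t_{k+1}),\hat\zeta_k)\big)&=\frac1{2\nu_k}\le\frac2{3\nu_\infty},\\
\sigma_{\min}\big(J(\theta(t_{k+1}),\hat\zeta_l)\big)&\ge\frac1{\nu_l}\ge\frac1{\nu_\infty}.
\end{align*}
Linearity in $\zeta$ gives $\|J(\theta(t_{k+1}),\hat\zeta_l-\hat\zeta_k)\|\ge1/(3\nu_\infty)$. Since $\Theta$ is compact, $\|J(\theta,\zeta)\|\le w_j\|\zeta\|$ on $\Theta$ for a constant $w_j>0$. The late estimates are thus pairwise at least $1/(3w_j\nu_\infty)$ apart, which is impossible for a bounded sequence in $\mathbb R^{m_1}$.

\section{Development of Uniform Bounds for a Follower}\label{app:unif}
Repetition of a finite adversarial experiment is a familiar way to bound a limit superior from below; see, e.g., \cite{Zapf}. It is used here in the following form.

Let $\psi_\epsilon$ be a smooth probability density supported in $[0,\epsilon]$. For $g\in\mathcal H_i$, take the hand trajectory whose $i$th coordinate is $\psi_\epsilon*g$ and whose other coordinates vanish. It lies in $\mathcal H^\infty$, and $|\psi_\epsilon*g-g|\le v\epsilon$. Let $p$ be the follower's response, and define $X[g](t)=p_i(t+T)$. The values of $X[g]$ up to time $t$ depend only on $g|_{(-\infty,t]}$, and
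\begin{equation}
\begin{gathered}
\limsup_{t\to\infty}|g(t+T)-X(t)|\le A_i+v\epsilon,\\
\limsup_{t\to\infty}|\ddot X(t)|\le b.
\end{gathered}\label{eq:asym}
\end{equation}

Suppose that no pair $(g_*,t_*)$, with $g_*$ compactly supported in $(-\infty,t_*]$, has the property \eqref{eq:unif}. Start from $g_0=0$ and $\xi_0=0$. Given $(g_j,\xi_j)$, there is a compactly supported $g_{j+1}\in\mathcal H_i$ that equals $g_j$ up to $\xi_j$ and violates \eqref{eq:unif} after $\xi_j$. The violation occurs either at a single time, for the error, or on a bounded set of positive measure, for the acceleration. Choose $\xi_{j+1}\ge\xi_j+1$ beyond the support of $g_{j+1}$ and more than $T$ beyond this violation.

The function that equals $g_j$ on $(-\infty,\xi_j]$ for every $j$ belongs to $\mathcal H_i$. By causality it inherits all the violations, which contradicts \eqref{eq:asym}. The required pair therefore exists. For a follower without an acceleration limit, the same argument yields the first inequality of \eqref{eq:unif}.

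\end{document}
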